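# Full-Matrix AdaGrad with Rewinding Attains the Cubic Newton Exponent for Lipschitz Hessians in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing non-convex guarantees for AdaGrad require on the order of $\epsilon^{-2}$ steps to find an $\epsilon$-stationary point, even with exact gradients or under the strong growth condition. SGD does equally well in both cases. We prove that a variant of AdaGrad has a better exponent when the Hessian is Lipschitz. The variant is damped, full-matrix, sliding-window AdaGrad with tuned parameters. It runs in short rounds that begin with a warm-up step and may end with a return to an earlier iterate. It uses no momentum and no Hessians.

With exact gradients in dimension $d$, it needs $\tilde O(d\,\epsilon^{-3/2})$ steps, which is the exponent of the cubic Newton method. If all but $k$ Hessian eigenvalues lie in $[-\mu,\mu]$, it needs $\tilde O((k+1)\epsilon^{-3/2}+\mu\epsilon^{-2})$ steps in any dimension. Under strong growth and Lipschitz component Hessians, $\tilde O(d^{5/4}\epsilon^{-3/2})$ steps suffice with high probability for large enough shuffled mini-batches, followed by one finite-difference correction. SGD with any predetermined non-increasing step sizes needs $\Omega(\epsilon^{-2})$ steps on the same class, already for $d=1$.

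## 1 Introduction

This paper concerns first-order stationary points of the non-convex finite sum

$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d. \tag{1}$$

AdaGrad (Duchi et al., 2011; McMahan & Streeter, 2010) preconditions each step by the inverse square root of a sum of gradient outer products. We ask whether this preconditioner can improve the worst-case exponent of convergence.

Our starting point is the paper *Adaptive Gradient Methods Can Be Provably Faster than SGD with Random Shuffling*, cited below as [AW] (see also Huang et al., 2020). It introduces AdaGrad-window and proves an $\tilde O(\epsilon^{-2})$ bound under the strong growth condition. That improves on the general $\epsilon^{-3}$ bound for shuffling SGD. Under strong growth, however, SGD also attains $\epsilon^{-2}$ (Vaswani et al., 2019; Nguyen et al., 2021), so the two exponents agree when the assumptions do.

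Other analyses of AdaGrad gain dimension or data-dependent factors (Agarwal et al., 2019; Jiang et al., 2025), treat saddle points (Staib et al., 2019), or cover more preconditioners (Gratton & Toint, 2026). To our knowledge, none goes below $\epsilon^{-2}$ for general non-convex functions with Lipschitz Hessians. On that class, momentum gives $\epsilon^{-7/4}$ (Li & Lin, 2023) and the cubic Newton method gives $\epsilon^{-3/2}$ (Nesterov & Polyak, 2006).

We show that the AdaGrad matrix already carries enough curvature information to reach the Newton exponent. The contributions are as follows.

- With exact gradients and a Lipschitz Hessian, full-matrix AdaGrad-window with damping, warm-up and rewinding needs $\tilde O(d\,\epsilon^{-3/2})$ steps (Theorem 1). The smoothness constant enters only through logarithms. A dimension-free form of the bound holds when few Hessian eigenvalues are large.
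- Under strong growth and Lipschitz component Hessians, the exponent $3/2$ persists for sufficiently large mini-batches, with one shuffle or with reshuffling (Theorem 2).
- On the same class, SGD with predetermined non-increasing step sizes needs $\Omega(\epsilon^{-2})$ steps (Theorem 3). In fixed dimension, the rates after $T$ steps are therefore $\tilde O(T^{-2/3})$ and $\Omega(T^{-1/2})$.

Table 1: Complexity of reaching $\|\nabla f\|=O(\epsilon)$. Only the dependence on $\epsilon$ and $d$ is shown.

| | Algorithm | Assumptions ($L$-smooth +) | Complexity |
|---|---|---|---|
| **SGD** | Vaswani et al. (2019) | SG | $O(\epsilon^{-2})$ |
| | Perturbed (Roy et al., 2020) | SG, LH, light tails | $\tilde O(\epsilon^{-2})$ |
| | Non-increasing schedules (Theorem 3) | SG, LH | $\Omega(\epsilon^{-2})$ |
| **Newton-type** | Stochastic cubic (Roy et al., 2020) | SG, LH, sampled Hessians | $\tilde O(\epsilon^{-5/2})$ |
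| | Lazy Hessians (Chen et al., 2026) | exact gradients, LH | $O(d+d^{1/3}\epsilon^{-3/2})$ |
| **Adaptive** | AdaGrad-window [AW] | SG, bounded gradients | $\tilde O(\epsilon^{-2})$ |
| | Theorem 1 | exact gradients, LH | $\tilde O(d\,\epsilon^{-3/2})$ |
| | Theorem 2 | SG, component-wise LH, large batches | $\tilde O(d^{5/4}\epsilon^{-3/2})$ batches |

SG is strong growth and LH is a Lipschitz Hessian. Roy et al. also obtain second-order stationarity.

**Adaptive methods vs. Newton-type methods.** With exact gradients, methods that explicitly estimate the Hessian have a better dimension factor than ours (Chen et al., 2026; Mokhtari & Patitucci, 2026). Theorem 1 shows that AdaGrad steps reach the same exponent without such an estimate. Theorem 2 improves the exponent of every stochastic guarantee under strong growth in Table 1, at the cost of polynomial factors in $d$.

Several ingredients have precedents. Cohen et al. (2025) argue, through continuous-time models, that oscillations adapt the step sizes of adaptive methods to curvature. Dauphin et al. (2015) relate RMSProp to the absolute Hessian. Rewinding resembles the watchdog technique (Chamberlain et al., 1982) and Lookahead (Zhang et al., 2019). Our output rule is a regularized Anderson extrapolation (Anderson, 1965; Scieur et al., 2016), and our counting argument uses the log-determinant potential (Hazan et al., 2007).

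## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathcal B(o,R)$ for a closed ball. The symbol $\lesssim$ hides absolute constants. The symbol $\tilde O$ also hides polylogarithmic factors in the problem parameters. We often use that $0\preceq X\preceq Y$ implies $X^{1/2}\preceq Y^{1/2}$.

**AdaGrad-window.** Step $t\ge1$ evaluates a gradient $g_t$ at a query point $x_t$. Set $g_t=0$ for $t\le0$. For a window length $m$ and damping $\lambda>0$, define

$$V_t=\lambda^2I+\sum_{j=t-m+1}^{t}g_jg_j^\top,\qquad S_t=V_t^{1/2},\qquad w_t=S_t^{-1}g_t,\qquad v_t=S_{t-1}^{-1}g_{t-m}.$$

The method moves along $-w_t$, and $\|w_t\|<1$. The *window* of step $t$ consists of steps $\max\{1,t-m+1\},\dots,t$. In [AW], $\lambda=0$ and the window is one epoch long. Here $m$ is a free parameter.

**Sampling strategy.** A uniformly random permutation of $\{1,\dots,n\}$ is cut into $\lfloor n/b\rfloor$ mini-batches of size $b$, and any remainder is skipped. Each step uses the next mini-batch. Later epochs either reuse the permutation or draw a new one. If $F_t$ is the average of the components in the current mini-batch, then $g_t=\nabla F_t(x_t)$. *Exact gradients* means $b=n$.

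**Rewinding for AdaGrad.** Fix thresholds $R,\delta,\omega>0$. Step $t$ is

- *local* if all query points in its window lie in $\mathcal B(x_t,R)$;
- *quiet* if $\|w_t\|^2\le\delta$ and $\|v_t\|^2\le\delta$.

The algorithm, **AdaGrad-rewind**, starts at $x_{\rm in}$ and runs in rounds of $\ell$ steps. When discussing one round, we renumber its steps $0,\dots,\ell-1$ and call $x_0$ its *checkpoint*. The updates are

$$x_{i+1}=x_i-\eta_iw_i,\qquad \eta_0=\eta/8,\qquad \eta_1=\dots=\eta_{\ell-1}=\eta. \tag{2}$$

The algorithm **stops** at the first local step with $\|w_t\|<\omega$. A completed round is *regular* if all its steps are local and quiet. In a regular round, therefore, every $\|w_i\|\ge\omega$.

The next checkpoint $x_0^+$ is chosen by one of two rules.

- **Loss rule.** Minimize $f(x_i)+\frac\epsilon8\|x_i-x_0\|$ over $0\le i\le\ell$.
- **Step rule.** Take $x_1$ if the round is regular, and $x_0$ otherwise.

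The step rule uses no function values. Under both rules, gradients at discarded iterates remain in the window.

## 3 Main Results

**Assumptions.**

(A1) Each $f_i$ has an $L$-Lipschitz gradient, and $f(x_{\rm in})-\inf f\le\Delta$.

(A2) Each $f_i$ has a $\rho$-Lipschitz Hessian.

(A3) *Strong growth:* $\frac1n\sum_i\|\nabla f_i(x)\|^2\le r^2\|\nabla f(x)\|^2$ for all $x$.

Under (A3), let $r_\infty$ satisfy $\max_i\|\nabla f_i(x)\|\le r_\infty\|\nabla f(x)\|$ for all $x$. This is the constant of Schmidt & Le Roux (2013), and $r_\infty=r\sqrt n$ is always valid. With exact gradients, (A1) and (A2) are needed only for $f$, and (A3) is not needed.

**Parameters.** Choose an integer $k\ge0$ and a number $\mu\ge0$ such that, at every $x$, at most $k$ eigenvalues of $\nabla^2f(x)$ lie outside $[-\mu,\mu]$. The eigenvectors may vary with $x$. The choice $(k,\mu)=(d,0)$ is always allowed. For $\epsilon>0$, put

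$$G=2\sqrt{2L\Delta}+2L\sqrt{\epsilon/\rho}+\epsilon,\qquad \kappa=\sqrt{k+1}+\frac{\mu}{\sqrt{\rho\epsilon}},\qquad \ell=40+\Big\lceil2\log_2\frac{\kappa G}{\epsilon}\Big\rceil,$$

$$m=800(k+1)\ell^3,\quad \delta=\frac1{100\ell},\quad \omega=\frac1{1000\ell^2\kappa},\quad \lambda=\frac\epsilon\omega,\quad \eta=\frac R{4\ell}.$$

Each theorem specifies a radius $R\le\sqrt{\epsilon/\rho}$. These choices imply

$$\frac{\rho\eta^2}{\lambda}\le\omega\le\delta\le\frac1{4000},\qquad \sqrt m\,\omega\le\frac1{200},\qquad 4^{\ell-2}\epsilon\omega>G,\qquad \ln\Big(1+\frac{G^2}{\epsilon^2}\Big)\le\ell. \tag{3}$$

For the third inequality, use $2^\ell\ge\kappa G/\epsilon$ and $2^{\ell-4}>1000\ell^2$. Finally, let

$$T_*=2m+\frac{\Delta}{\epsilon R}\Big(32m+\frac{1024\ell^2}{\omega}\Big).$$

The constants are not optimized.

**Theorem 1** (The rate of AdaGrad-rewind with exact gradients). *Suppose $f$ satisfies (A1) and (A2), gradients are exact, and $R=\sqrt{\epsilon/\rho}$. With either rule, the algorithm stops at a step*

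$$t\le T_*=\tilde O\left((k+1)\Big(1+\frac{\Delta\sqrt\rho}{\epsilon^{3/2}}\Big)+\frac{\Delta\mu}{\epsilon^2}\right).$$

*Let $\alpha_j=g_j^\top V_t^{-1}g_t$ for $j$ in the final window. Then*

$$\hat x=x_t-\frac{\sum_j\alpha_j(x_j-x_t)}{1-\sum_j\alpha_j} \tag{4}$$

*satisfies $\|\nabla f(\hat x)\|\le2\epsilon$.*

Gradient descent has the bound $O(\Delta L\epsilon^{-2})$. Theorem 1 replaces $L$ by the $(k+1)$-st largest eigenvalue magnitude and pays for the first $k$ at the Newton rate.

**Theorem 2** (The rate of AdaGrad-rewind with shuffling). *Assume (A1)–(A3) and let $0<\zeta<1$. Take $(k,\mu)=(d,0)$, $\theta=c_0\omega/\ell^2$ and $R=\sqrt{\theta\epsilon/\rho}$, where $c_0>0$ is a small enough absolute constant. Use the step rule and a batch size $b\ge\min\{n,b_*\}$, where*

$$b_*=\frac{8r^2+3r_\infty\theta}{\theta^2}\left[d\ln\Big(5+\frac{30L(T_*+3)R}{\theta\epsilon}\Big)+\ln\frac{T_*}\zeta\right]=\tilde O\big(r^2d^2+r_\infty d^{3/2}\big).$$

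*With probability at least $1-\zeta$, the following statements hold.*

1. *The algorithm stops at a step $t\le T_*=\tilde O(d+d^{5/4}\Delta\sqrt\rho\,\epsilon^{-3/2})$.*
2. *Some $z\in\mathcal B(x_t,2R)$ has $\|\nabla f(z)\|\le5\epsilon$.*
3. *From $d$ further mini-batch gradients, one can compute $\hat x\in\mathcal B(x_t,2R)$ with $\|\nabla f(\hat x)\|\le6\epsilon$.*

**Theorem 3** (A lower bound for SGD). *There is an absolute constant $c>0$ with the following property. Let $\Delta\ge L^3/\rho^2$ and $\epsilon\le cL^2/\rho$, and fix any non-increasing sequence of positive step sizes. There is a one-dimensional problem satisfying (A1)–(A3), with $r=r_\infty=1$, on which $|f'|\ge2\epsilon$ at every point within distance $L/(2\rho)$ of any of the first $\lfloor cL\Delta/\epsilon^2\rfloor$ SGD iterates. This holds for every batch size and data order.*

Theorem 3 is an elementary construction in the spirit of Cartis et al. (2010), proved in Appendix C. Its neighborhood statement shows that the short final corrections in Theorems 1 and 2 would not help SGD.

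## 4 Overview of Analysis

The analysis rests on an identity that is specific to the exponent $1/2$:

$$\|w_t\|^2=g_t^\top V_t^{-1}g_t .$$

The Euclidean length of a step thus measures how poorly the current gradient is represented by the others in the window. A long step increases a determinant, so long steps are rare. A very short step means that the gradient is nearly a small combination of the others, which yields a stationary point. It remains to show that rounds made of intermediate steps decrease $f$.

Write $\xi_t=g_t-\nabla f(x_t)$ and $a_t=\langle w_t,g_t\rangle^{1/2}$, so that $a_t^2\ge\lambda\|w_t\|^2$. Noise enters this section only through the following condition, which is trivial for exact gradients.

**(N)** Every step has $\|\xi_t\|\le\|\nabla f(x_t)\|+\epsilon$. In every regular round,

$$|\langle w_i,\xi_j\rangle|\le\delta(a_i+a_{i+1})a_j\qquad(0\le i\le\ell-2,\ \ 0\le j\le\ell-1).$$

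A checkpoint with $f(x_0)\le f(x_{\rm in})$ has $\|\nabla f(x_0)\|\le\sqrt{2L\Delta}$, and its round stays within distance $\ell\eta\le R$ of it. Under (N), all gradients in that round therefore have norm at most $G$.

### 4.1 Descent in regular rounds

**Lemma 1.** *Under (N), every regular round with $f(x_0)\le f(x_{\rm in})$ satisfies*

$$f(x_1)\le f(x_0)-\frac\epsilon4\|x_1-x_0\|.$$

The usual descent lemma does not apply, because the largest effective step size $\eta/\lambda$ may far exceed $1/L$. Instead, we use the symmetry of the Hessian to show that the sequence $a_i$ is nearly log-convex. If the warm-up step failed to descend, the later, larger steps would make $a_i$ grow geometrically, and the round could not stay quiet.

### 4.2 Counting the steps

**Lemma 2.** *Let $\mathcal I^-$ and $\mathcal I$ be consecutive blocks of $m$ steps whose gradients have norm at most $G$. Suppose either that $k=d$, or that gradients are exact and all query points in the two blocks are within distance $R$ of each other. Then at most $m/(2\ell)$ steps in $\mathcal I$ are not quiet.*

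Lemmas 1 and 2 are proved in Appendix A. Together they bound the running time.

**Lemma 3.** *Suppose that gradients are exact, or that $k=d$ and (N) holds during the first $T_*$ steps. With either rule, the algorithm stops within $T_*$ steps.*

*Proof.* By Lemma 1 and induction, every completed round satisfies

$$f(x_0^+)\le f(x_0)-\frac\epsilon8\|x_0^+-x_0\|.$$

In particular, all gradients have norm at most $G$. A regular round lowers the checkpoint value by at least $\frac\epsilon8\|x_1-x_0\|\ge\epsilon\eta\omega/64$.

Split the steps into disjoint pairs $(\mathcal I^-,\mathcal I)$ of blocks of length $m$. Each block contains $m/\ell$ whole rounds. Consider a completed pair.

If the checkpoints travel a total distance of at least $R/2$ during the pair, their value falls by at least $\epsilon R/16$.

Otherwise, any two query points in the pair are within $R/2+2\ell\eta=R$ of each other. Every step of $\mathcal I$ is then local. By Lemma 2, at least $m/(2\ell)$ of its rounds are regular, so the value falls by at least

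$$\frac m{2\ell}\cdot\frac{\epsilon\eta\omega}{64}=\frac{m\omega\epsilon R}{512\ell^2}.$$

Hence at most $\frac\Delta{\epsilon R}\big(16+\frac{512\ell^2}{m\omega}\big)$ pairs are completed. Adding one and multiplying by $2m$ gives $T_*$. ∎

### 4.3 A short step gives a stationary point

*Proof of Theorem 1.* Lemma 3 bounds the stopping step $t$. At that step,

$$g_t-\sum_j\alpha_jg_j=\lambda^2V_t^{-1}g_t,\qquad \sum_j\alpha_j^2=g_t^\top V_t^{-1}(V_t-\lambda^2I)V_t^{-1}g_t\le\|w_t\|^2.$$

The first vector has norm at most $\lambda\|w_t\|<\epsilon$. The second relation gives $\sum_j|\alpha_j|\le\sqrt m\,\omega\le1/200$.

Let $H=\nabla^2f(x_t)$. The step is local, so $g_j=g_t+H(x_j-x_t)+e_j$ with $\|e_j\|\le\rho R^2/2=\epsilon/2$. By (4),

$$\Big(1-\sum_j\alpha_j\Big)\big[g_t+H(\hat x-x_t)\big]=g_t-\sum_j\alpha_jg_j+\sum_j\alpha_je_j .$$

Thus $\|g_t+H(\hat x-x_t)\|\le1.01\epsilon$. Since $\|\hat x-x_t\|\le R$, Taylor's theorem gives $\|\nabla f(\hat x)\|\le1.01\epsilon+\epsilon/2\le2\epsilon$. ∎

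## 5 Complexity Analysis

In this section we assume $\epsilon^{3/2}\le\Delta\sqrt\rho$, so the additive terms can be dropped.

**Corollary 1** (The complexity with exact gradients). *Under (A1) and (A2), $\tilde O(d\Delta\sqrt\rho\,\epsilon^{-3/2})$ exact gradients suffice to find an $\epsilon$-stationary point. If every Hessian of $f$ has nuclear norm at most $\tau$, where $\tau\ge\sqrt{\rho\epsilon}$, then $\tilde O(\Delta\tau^{1/2}\rho^{1/4}\epsilon^{-7/4})$ suffice in every dimension.*

*Proof.* Apply Theorem 1 at accuracy $\epsilon/2$. For the first bound, take $(k,\mu)=(d,0)$. For the second, take $k+1=\lceil\tau^{1/2}(\rho\epsilon)^{-1/4}\rceil$ and $\mu=\tau/(k+1)$. ∎

On the nuclear-norm class, Liu et al. (2023) reach $\epsilon^{-5/3}$ by combining momentum with explicit eigenvector extraction.

**Corollary 2** (The complexity with shuffling). *Under (A1)–(A3), an $\epsilon$-stationary point can be found with high probability using*

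$$\tilde O\big((r^2d^{13/4}+r_\infty d^{11/4})\,\Delta\sqrt\rho\,\epsilon^{-3/2}\big)$$

*component gradients.*

*Proof.* Apply Theorem 2 at accuracy $\epsilon/6$, and multiply $T_*+d$ by the batch size. ∎

For fixed $d$ and $r$, this count grows at most like $\sqrt n$. For fixed $d$ and $r_\infty$, it does not grow with $n$. The bound of [AW] is best at full batch size, whereas ours favors mini-batches once $n$ is large.

A step can be computed from thin singular value decompositions of the window, using $O(dm^2)$ operations and $O(dm)$ memory (compare Agarwal et al., 2019).

**Restarting from the best iterate.** With exact gradients, the penalty in the loss rule can be removed. Take $(k,\mu)=(d,0)$ and $\eta=R/(4m)$, and start each round at the lowest-loss iterate of the previous one. Lemma 1 still holds, since its proof uses only upper bounds on $\eta$. Every pair of blocks now falls in the second case of Lemma 3 and lowers $f$ by at least $\epsilon R\omega/(256\ell)$. The resulting bound is $\tilde O(d^{3/2}\Delta\sqrt\rho\,\epsilon^{-3/2})$.

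## 6 The Strong Growth Condition Assumption

Mini-batches create a difficulty. Unstable rounds can produce gradients of order $\sqrt\epsilon$, and (A3) allows noise of the same order. If this noise entered $V_t$ along flat directions, it would swamp a signal of order $\epsilon$. We show that this cannot happen. The noise is itself a gradient field, so its Jacobian is symmetric. Together with strong growth, this confines large noise to directions of large curvature.

The two lemmas below use the parameters of Theorem 2 and are proved in Appendix B.

### 6.1 Structure of the mini-batch noise

**Lemma 4.** *With probability at least $1-\zeta$, every mini-batch objective $F=F_t$ with $t\le T_*$ satisfies*

$$\|\nabla F(x)-\nabla f(x)\|\le\theta(\|\nabla f(x)\|+\epsilon)\quad\text{for all }x\in\mathcal B(x_{\rm in},(T_*+3)R). \tag{5}$$

This event is uniform in $x$, so the dependence between the iterates and the permutation causes no difficulty. We work on it from now on.

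Fix a query point $o$ from the first $T_*$ steps. Then (5) holds on $\mathcal B(o,3R)$. Let $z$ minimize $\|\nabla f\|$ on $\mathcal B(o,2R)$, and define

$$H=\nabla^2f(o),\qquad \Gamma=\|\nabla f(z)\|+4\epsilon,\qquad A=(R^2H^2+\Gamma^2I)^{1/2},$$

$$u(x)=\|A^{-1/2}\nabla f(x)\|+\sqrt\epsilon .$$

**Lemma 5.** *Let $x,y\in\mathcal B(o,R)$, let $F$ be a mini-batch objective satisfying (5), and put $\xi=\nabla F(x)-\nabla f(x)$.*

*(a) $\|A^{-1}\nabla f(x)\|\le4$ and $\|A^{-1}\xi\|\lesssim\theta$.*

*(b) If $\|A^{-1}\nabla f(x)\|\le1/2$, then $\|\nabla f(z)\|\le5\epsilon$.*

*(c) $\|A^{1/2}(x-y)\|\lesssim R\,(u(x)+u(y))$ and $\|A^{-1/2}\xi\|\lesssim\theta\,u(x)$.*

### 6.2 Convergence rate with shuffling

*Proof of Theorem 2.* Suppose that the query points in the window of step $t$ lie in $\mathcal B(o,R)$. For small $c_0$, Lemma 5(a) gives $\|A^{-1}g_j\|\le5$, and hence $g_jg_j^\top\preceq25A^2$, throughout the window. Also $\lambda^2I\preceq A^2/(16\omega^2)$. By (3),

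$$V_t\preceq\frac{A^2}{9\omega^2},\qquad\text{and therefore}\qquad S_t\preceq\frac A{3\omega}. \tag{6}$$

Thus the noisy preconditioner is dominated by a regularized absolute Hessian.

*Part 1.* We verify (N). Its first requirement follows from (5).

In a regular round, take $o=x_0$. Step $0$ is local, and since $m\ge\ell$ it belongs to the window of every step in the round. Those steps are local too, so all windows in the round lie in $\mathcal B(o,R)$. By (6) and $\|w_i\|\ge\omega$,

$$a_i^2\ge3\omega\|A^{-1/2}g_i\|^2,\qquad a_i^2\ge\epsilon\omega .$$

Moreover, $u(x_i)\le\|A^{-1/2}g_i\|+\sqrt\epsilon+\|A^{-1/2}\xi_i\|$. By Lemma 5(c), the last term is at most $u(x_i)/2$. Hence $u(x_i)\lesssim a_i/\sqrt\omega$. Applying Lemma 5(c) again, with $\eta_i\ge R/(32\ell)$,

$$|\langle w_i,\xi_j\rangle|\le\frac{\|A^{1/2}(x_{i+1}-x_i)\|\,\|A^{-1/2}\xi_j\|}{\eta_i}\lesssim\frac{\ell\theta}\omega(a_i+a_{i+1})a_j .$$

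Since $\ell\theta/\omega=100c_0\delta$, condition (N) holds for small $c_0$. Lemma 3 gives $t\le T_*$. The stated order of $T_*$ follows from $1/\theta=O(\ell^4\sqrt d)$.

*Part 2.* At the stopping step, take $o=x_t$. By (6), $\|A^{-1}g_t\|\le\|w_t\|/(3\omega)<1/3$. Lemma 5(a) gives $\|A^{-1}\nabla f(x_t)\|\le1/2$, and Lemma 5(b) applies.

*Part 3.* Let $F=F_t$. Form a matrix $\hat H$ from forward differences of $\nabla F$ at $x_t$ along the $d$ coordinate axes, with increment $R/\sqrt d$. Then $\|\hat H-\nabla^2F(x_t)\|\le\rho R/2$, and so

$$\|\nabla F(x_t+s)-g_t-\hat Hs\|\le3\rho R^2=3\theta\epsilon\qquad(\|s\|\le2R).$$

Let $\hat s$ minimize $\|g_t+\hat Hs\|$ over $\|s\|\le2R$, and put $\hat x=x_t+\hat s$. Comparing with $s=z-x_t$ and using (5),

$$\|\nabla F(\hat x)\|\le\|\nabla F(z)\|+6\theta\epsilon\le(5+12\theta)\epsilon .$$

One more use of (5) gives $\|\nabla f(\hat x)\|\le(5+13\theta)\epsilon/(1-\theta)\le6\epsilon$. ∎

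## 7 Conclusion

For Lipschitz Hessians in fixed dimension, full-matrix AdaGrad with rewinding attains the exponent of the cubic Newton method. Under strong growth, it keeps this exponent with large enough shuffled mini-batches. SGD with predetermined non-increasing step sizes is polynomially slower under the same assumptions. The gain comes from unstable steps, whose gradients record the directions of large curvature.

The proofs require the full matrix, tuned parameters, warm-up and rewinding. They do not cover diagonal AdaGrad or unmodified AdaGrad-window. It remains open whether rewinding is necessary, and whether AdaGrad can match the $d^{1/3}$ factor of the best Newton-type methods.

## Appendix A: Proofs for Section 4

### A.1 Proof of Lemma 1

**The preconditioner changes slowly.** At a quiet step, $g_tg_t^\top\preceq\delta V_t$ and $g_{t-m}g_{t-m}^\top\preceq\delta V_{t-1}$. Hence $V_{t-1}\succeq(1-\delta)V_t$ and $V_t\succeq(1-\delta)V_{t-1}$. Taking square roots and using $(1-\delta)^{-1/2}\le1+\delta$,

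$$(1+\delta)^{-1}S_{t-1}\preceq S_t\preceq(1+\delta)S_{t-1}.$$

Put $p_i=\langle w_i,g_{i+1}\rangle=w_i^\top S_{i+1}w_{i+1}$. For $0\le i\le\ell-3$, Cauchy–Schwarz in the norms defined by the $S_i$ gives

$$p_i\le(1+\delta)a_ia_{i+1},\qquad \langle w_i,g_{i+2}\rangle\le(1+\delta)a_ia_{i+2}, \tag{7}$$

$$|\langle w_{i+1},g_i\rangle-p_i|=|w_{i+1}^\top(S_i-S_{i+1})w_i|\le2\delta a_ia_{i+1}. \tag{8}$$

**Approximate log-convexity.** Let $h_i=\nabla f(x_i)$, and let $\bar H_i$ be the average of $\nabla^2f$ over the segment $[x_i,x_{i+1}]$. Then $h_{i+1}-h_i=-\eta_i\bar H_iw_i$. Both $\bar H_i$ and $\bar H_{i+1}$ are within $\rho\eta/2$ of $\nabla^2f(x_{i+1})$.

Write $\beta_i=\eta_i/\eta$. Since these matrices are symmetric,

$$\langle w_{i+1},h_{i+1}-h_i\rangle-\beta_i\langle w_i,h_{i+2}-h_{i+1}\rangle=\eta_iw_i^\top(\bar H_{i+1}-\bar H_i)w_{i+1}\le\frac{\rho\eta^2}\lambda a_ia_{i+1}\le\delta a_ia_{i+1}.$$

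Let $\Pi_i=(a_i+a_{i+1})(a_{i+1}+a_{i+2})$. By (N), replacing each $h_j$ by $g_j$ changes the left side by at most $2\delta\Pi_i$. Therefore

$$a_{i+1}^2-\langle w_{i+1},g_i\rangle+\beta_ip_i\le\beta_i\langle w_i,g_{i+2}\rangle+\delta a_ia_{i+1}+2\delta\Pi_i .$$

Use (7), (8) and $3a_ia_{i+1}+a_ia_{i+2}\le3\Pi_i$ to obtain

$$a_{i+1}^2-(1-\beta_i)p_i\le\beta_ia_ia_{i+2}+5\delta\Pi_i\qquad(0\le i\le\ell-3). \tag{9}$$

**Fast growth is impossible.** Every $a_i^2\ge\lambda\omega^2=\epsilon\omega>0$. Put $q_i=a_i/a_{i+1}$. For $i\ge1$ we have $\beta_i=1$, and dividing (9) by $a_{i+1}a_{i+2}$ gives

$$q_{i+1}\le q_i+5\delta(1+q_i)(1+q_{i+1}).$$

If $q_i\le1/2$, this first implies $q_{i+1}\le1$ and then $q_{i+1}\le q_i+15\delta$.

Suppose $q_1\le1/4$. Since $15\delta\ell<1/4$, induction gives $q_i\le1/2$ for $1\le i\le\ell-2$. By (3),

$$a_{\ell-1}^2\ge4^{\ell-2}a_1^2\ge4^{\ell-2}\epsilon\omega>G.$$

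But $a_{\ell-1}^2\le\|w_{\ell-1}\|\|g_{\ell-1}\|\le G$. This contradiction shows that $a_2<4a_1$.

**The warm-up step descends.** Apply (9) at $i=0$, with $\beta_0=1/8$, $a_2<4a_1$ and $25\delta\le0.01$:

$$\tfrac78p_0\ge0.99a_1^2-0.51a_0a_1 .$$

Minimizing the right side over $a_1$ gives $p_0\ge-a_0^2/10$. Combining the same inequality with (7) gives $a_1\le2a_0$. By (N), $|\langle w_0,\xi_0+\xi_1\rangle|\le9\delta a_0^2$.

The trapezoid rule for a function with $\rho$-Lipschitz Hessian now yields

$$\begin{aligned}f(x_1)-f(x_0)&\le\tfrac12\langle h_0+h_1,x_1-x_0\rangle+\tfrac\rho{12}\|x_1-x_0\|^3\\&\le-\tfrac{\eta_0}2\big(a_0^2+p_0-9\delta a_0^2\big)+\eta_0\delta a_0^2\\&\le-\tfrac{\eta_0}4a_0^2 .\end{aligned}$$

The cubic term was bounded using $\rho\eta^2\|w_0\|^2\le\delta a_0^2$. Finally, $a_0^2\ge\lambda\|w_0\|^2\ge\epsilon\|w_0\|$ and $\eta_0\|w_0\|=\|x_1-x_0\|$. ∎

### A.2 Proof of Lemma 2

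For a block $\mathcal J$, put $M_{\mathcal J}=I+\lambda^{-2}\sum_{j\in\mathcal J}g_jg_j^\top$. If $W\succ0$ and $W'=W+gg^\top$, then

$$g^\top(W')^{-1}g=1-\frac{\det W}{\det W'}\le\ln\frac{\det W'}{\det W}. \tag{10}$$

For $t\in\mathcal I$,

$$V_t\succeq\lambda^2I+\sum_{j\in\mathcal I,\ j\le t}g_jg_j^\top,\qquad V_{t-1}\succeq\lambda^2I+\sum_{j\in\mathcal I^-,\ j\ge t-m}g_jg_j^\top .$$

Sum (10) forward through $\mathcal I$ and backward through $\mathcal I^-$. This gives

$$\sum_{t\in\mathcal I}\big(\|w_t\|^2+\|v_t\|^2\big)\le\ln\det M_{\mathcal I}+\ln\det M_{\mathcal I^-}. \tag{11}$$

We claim that each log-determinant is at most $2(k+1)\ell$. By (3),

$$\ln\|M_{\mathcal J}\|\le\ln(1+m\omega^2G^2/\epsilon^2)\le\ell,$$

which proves the claim when $k=d$.

In the other case, fix a query point $o$ in the two blocks. Let $U$ be spanned by $\nabla f(o)$ and the eigenvectors of $\nabla^2f(o)$ with eigenvalues outside $[-\mu,\mu]$. Then $\dim U\le k+1$. By Taylor's theorem, the projection of each $g_j$ onto $U^\perp$ has norm at most $\mu R+\rho R^2/2\le\kappa\epsilon$.

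Fischer's inequality bounds the determinant of a positive definite matrix by the product of the determinants of its diagonal blocks. Apply it to $U\oplus U^\perp$, and use $\ln\det(I+X)\le\operatorname{tr}X$ on the second block:

$$\ln\det M_{\mathcal J}\le(k+1)\ell+m\omega^2\kappa^2\le2(k+1)\ell .$$

Each step that is not quiet contributes more than $\delta$ to the left side of (11). There are therefore at most $4(k+1)\ell/\delta=m/(2\ell)$ such steps. ∎

## Appendix B: Proofs for Section 6

### B.1 Proof of Lemma 4

The claim is trivial for $b=n$, so assume $b\ge b_*$. Under either shuffling scheme, each individual mini-batch is a uniformly random subset of size $b$.

Fix $x$ and a unit vector $e$. If $\nabla f(x)=0$, then (A3) makes the noise zero. Otherwise, the numbers $\langle e,\nabla f_i(x)-\nabla f(x)\rangle/\|\nabla f(x)\|$ have mean zero, variance at most $r^2$, and magnitude at most $2r_\infty$.

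By Hoeffding (1963, Theorem 4), the exponential moments of a sum sampled without replacement are at most those of the sum sampled with replacement. Bernstein's inequality therefore gives

$$\Pr\Big[\langle e,\nabla F(x)-\nabla f(x)\rangle>\tfrac\theta2\|\nabla f(x)\|\Big]\le\exp\Big(-\frac{b\theta^2}{8r^2+3r_\infty\theta}\Big).$$

Take a union bound over:

- the at most $T_*$ mini-batches;
- a $1/2$-net of the unit sphere, of size at most $5^d$;
- a $\theta\epsilon/(3L)$-net of the ball in (5), of size at most $\big(1+6L(T_*+3)R/(\theta\epsilon)\big)^d$.

By the choice of $b_*$, with probability at least $1-\zeta$ we have $\|\nabla F-\nabla f\|\le\theta\|\nabla f\|$ at every point of the last net. The function $\|\nabla F-\nabla f\|-\theta\|\nabla f\|$ is $3L$-Lipschitz, which gives (5). ∎

### B.2 Proof of Lemma 5

Let $\phi=F-f$ and $E=\nabla^2\phi(o)$. Recall that $\rho R^2=\theta\epsilon$. Taylor expansion at $o$ gives, for $x',x''\in\mathcal B(o,3R)$,

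$$\begin{aligned}\|\nabla f(x')-\nabla f(x'')-H(x'-x'')\|&\le9\theta\epsilon,\\ \|\nabla\phi(x')-\nabla\phi(x'')-E(x'-x'')\|&\le18\theta\epsilon .\end{aligned} \tag{12}$$

We also use $\|A^{-1}\|\le1/\Gamma$ and $\|A^{-1}H\|\le1/R$.

**A growth condition for Hessians.** For $\|s\|=R$, equations (5) and (12) imply

$$\|Es\|\le\|\nabla\phi(z+s)\|+\|\nabla\phi(z)\|+18\theta\epsilon\lesssim\theta(\|Hs\|+\Gamma)\lesssim\frac\theta R\|As\|.$$

Hence $\|EA^{-1}\|\lesssim\theta/R$. The transpose $A^{-1}E$ has the same norm. The matrix $A^{-1/2}EA^{-1/2}$ is symmetric and similar to $EA^{-1}$, so its norm is the spectral radius of $EA^{-1}$. Consequently,

$$\|A^{-1}E\|\lesssim\theta/R,\qquad \|A^{-1/2}EA^{-1/2}\|\lesssim\theta/R. \tag{13}$$

**Part (a).** By (5) and (12),

$$\nabla f(x)=H(x-z)+e,\qquad \xi=E(x-z)+e', \tag{14}$$

where $\|e\|\le\|\nabla f(z)\|+9\theta\epsilon\le\Gamma$ and $\|e'\|\lesssim\theta\Gamma$. Multiply by $A^{-1}$, and use $\|x-z\|\le3R$ and (13).

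**Part (b).** Put $h=\nabla f(x)$ and $s=-R^2HA^{-2}h$. Then

$$\|s\|\le R\|A^{-1}h\|,\qquad \|h+Hs\|=\Gamma^2\|A^{-2}h\|\le\Gamma\|A^{-1}h\|.$$

If $\|A^{-1}h\|\le1/2$, then $x+s\in\mathcal B(o,2R)$. By the definition of $z$ and (12),

$$\|\nabla f(z)\|\le\|\nabla f(x+s)\|\le\Gamma/2+9\theta\epsilon .$$

Substituting the definition of $\Gamma$ gives $\|\nabla f(z)\|\le(4+18\theta)\epsilon\le5\epsilon$.

**Part (c).** First, $\sqrt\Gamma\le3u(x)$. Indeed, if $\|A^{-1}h\|\le1/2$, then part (b) gives $\Gamma\le9\epsilon$. Otherwise, $u(x)^2\ge\Gamma\|A^{-1}h\|^2\ge\Gamma/4$.

Next, $A=R^2HA^{-1}H+\Gamma^2A^{-1}$. For any $y'\in\mathcal B(o,2R)$, this identity and (12) give

$$\|A^{1/2}(x-y')\|\le R\|A^{-1/2}H(x-y')\|+3R\sqrt\Gamma\lesssim R\,(u(x)+u(y')).$$

Taking $y'=y$ proves the first claim.

Now take $y'=z$. Since $u(z)\le2\sqrt\Gamma\le6u(x)$, we get $\|A^{1/2}(x-z)\|\lesssim R\,u(x)$. By (13) and (14),

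$$\|A^{-1/2}\xi\|\lesssim\frac\theta R\|A^{1/2}(x-z)\|+\theta\sqrt\Gamma\lesssim\theta\,u(x).\qquad∎$$

## Appendix C: Proof of Theorem 3

All components will equal $f$. Then $r=r_\infty=1$, and SGD coincides with gradient descent.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. For a small absolute constant $c_1\le1/4$, put

$$D=L/\rho,\qquad \gamma=c_1LD,\qquad c=c_1/32,\qquad T=\lfloor cL\Delta/\epsilon^2\rfloor,\qquad W=\Delta/(4\epsilon).$$

The hypotheses give $2\epsilon\le\gamma$ and $\gamma D\le\Delta/4$.

Let $s_0\ge s_1\ge\cdots$ be the step sizes. Let $J$ be the first index below $T$ with $s_J<4D/\gamma$, or let $J=T$ if there is none. Set $y_0=x_{\rm in}=0$ and $y_{j+1}=y_j+s_j\gamma$ for $j<J$. Define

$$f(x)=-\gamma\sum_{j<J}(x-y_j)\,\chi\Big(\frac{x-y_j}D\Big)-2\epsilon\int_{-\infty}^x\chi\Big(\frac{\operatorname{dist}(y,[y_J,y_J+W])}D\Big)\,dy .$$

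This function is smooth, because $\chi$ is constant near zero. Consecutive points $y_j$ are at least $4D$ apart, so the $J+1$ terms have disjoint supports. It follows that

$$|f''|\lesssim\gamma/D=c_1L,\qquad |f'''|\lesssim\gamma/D^2=c_1\rho .$$

Also $f(0)\le0$ and $\inf f\ge-\max\{\gamma D,\,2\epsilon(W+2D)\}\ge-\Delta$. Thus (A1) and (A2) hold for small $c_1$.

For $j<J$, we have $f'=-\gamma$ within distance $D/2$ of $y_j$. The first iterates are therefore $y_0,\dots,y_J$.

On $[y_J-D/2,\ y_J+W+D/2]$, we have $f'=-2\epsilon$. The step sizes are non-increasing, so each remaining step taken from this interval moves right by less than $8\epsilon D/\gamma=8\epsilon/(c_1L)$. At most $T$ such steps cover a distance of at most $W$. Hence all remaining iterates up to time $T$ lie in $[y_J,y_J+W]$.

In both phases, $|f'|\ge2\epsilon$ within distance $D/2=L/(2\rho)$ of every iterate. ∎
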